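# Oracle Properties for Multiple Response Regression with Arbitrary Error Covariance and Random Supports via $L_0$ Penalized Gaussian Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

When several responses have correlated errors and depend on different predictors, generalized least squares on the true support can be far more accurate than separate regressions. A large gain requires an ill-conditioned error covariance matrix. We ask whether the gain survives when the support is unknown. Let each coefficient be active independently with probability $\pi$, with arbitrary nonzero values. We compare these values with a simultaneous bound on the generalized least squares standard errors in a larger random model of density $t$.

Suppose that an independent estimate of the error covariance is correct within a factor of two. We prove that, as the dimension grows, a plug-in $L_0$ penalized likelihood estimator equals the oracle estimator with probability tending to one, provided that $\pi=o(t^2)$ and the nonzero coefficients exceed the standard error bound by a polylogarithmic factor. No eigenvalue or incoherence condition is needed. A variant for much larger numbers of predictors assumes row sparsity and a sparse eigenvalue bound on the design alone. The relation $\pi=o(t^2)$ cannot be relaxed in general, for any procedure. Weighted $L_1$ penalties with prespecified or least squares weights can fail under the same conditions. The estimator is combinatorial, but the standard error condition can be checked by a few matrix inversions.

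**Keywords:** Best subset selection; Generalized least squares; Multiple response; Oracle property; Random support; Sparsity

## 1. Introduction

A variable selection procedure has the oracle properties of Fan and Li [7] if it finds the true model and then estimates as accurately as if that model had been given. With multiple responses this is a demanding standard. The oracle is the generalized least squares (GLS) estimator of Zellner [21], which uses the zero coefficients of one response to remove noise from the others. It can detect effects far below the noise level of any single response.

Rothman et al. [17] brought the error covariance into sparse regression through a penalized Gaussian likelihood. Lee and Liu [14] added weights to the $L_1$ penalties and proved that the resulting estimators attain the variance of the GLS oracle. Their limit keeps the dimensions, the coefficients and the covariance fixed, so each coefficient eventually becomes visible in its own response. It does not show whether the joint information can be used to find the support.

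High dimensional error bounds, such as those for normal errors in Molstad [15], commonly keep the eigenvalues of the covariance away from zero and infinity. But the variance reduction of the GLS oracle over separate least squares on the same support is at most the condition number of the covariance. Such assumptions therefore exclude every case in which the gain is unbounded. Kotekal and Gao [12] treated arbitrarily strong correlation for an equicorrelated sequence model.

One can also stack the responses and use the theory for a single regression. Zhang and Zhang [22] analyzed $L_0$ and concave penalties under sparse eigenvalue conditions. Shen et al. [19] and Guo et al. [9] replaced those conditions by a margin between the true model and its competitors; see also Gao and Aragam [8]. The margin is nearly necessary. However, it is a minimum over exponentially many models, and this leaves open whether an accurate oracle forces it to be large.

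For random supports, Tropp [20] and Candès and Plan [3] obtained results for incoherent designs, and Jin et al. [11] for sparse Gram matrices. Chandrasekaran et al. [4] recently gave an efficient algorithm for general designs and random supports, with a guarantee on prediction error rather than selection. The closest idea comes from coding theory. Samorodnitsky [18] and Hązła et al. [10] deduced resistance to random errors from resistance to random erasures for binary linear codes. Their arguments count codewords, which is not possible with real coefficients and Gaussian noise.

In this paper, we show that on random supports the oracle's own standard errors control the margin, for every design and every error covariance. The price is that the standard errors are computed in a model of density slightly above $\sqrt\pi$, where $\pi$ is the true density. This enlargement does not depend on the dimension or on any condition number. We deduce oracle properties for a plug-in $L_0$ estimator, and a bound on its number of selection errors when some coefficients are weak. We also show that the square root is necessary, and that the weighted $L_1$ penalty of [14] does not share the result.

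Section 2 defines the estimator and the oracle standard errors. Section 3 states the main theorems. Section 4 explains how to check the main condition, and Section 5 gives examples. Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Methodology

With $n$ observations, $p$ predictors and $m$ responses, the model is

$$\mathbf Y=\mathbf X\mathbf B^*+\mathbf e .$$

The $n\times p$ design $\mathbf X$ is fixed. The rows of $\mathbf e$ are independent copies of $\varepsilon\sim\mathbf N(0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is any positive definite matrix. Write $\mathbf C=\boldsymbol\Sigma^{-1}$. We index the entries $\beta_i^*$ of $\mathbf B^*$ by pairs $i=(j,k)$ and denote the support by $\mathcal A$. The GLS oracle has covariance $D^{-1}$, where $D$ is the principal submatrix of $\mathbf C\otimes\mathbf X^T\mathbf X$ on $\mathcal A$.

A toy example shows both the gain and the difficulty. Let $p=1$, $\mathbf X^T\mathbf X=1$ and $\boldsymbol\Sigma=\mathbf I+\sigma^2\mathbf 1\mathbf 1^T$. Separate regressions have standard error $\sqrt{1+\sigma^2}$. If one coefficient is known to be zero, subtracting that response from the others gives standard error $\sqrt2$, however large $\sigma$ is. Yet for $m=2$ the coefficient vectors $(\beta,0)$ and $(0,-\beta)$ become indistinguishable as $\sigma\to\infty$. Small standard errors in the true model are thus not sufficient for selection.

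### 2.1. Plug-in $L_0$ Estimator

Let $\hat{\mathbf C}$ estimate $\mathbf C$, and let $r\le p$ be an upper bound on the number of nonzero rows of $\mathbf B^*$. The plug-in $L_0$ (PL0) estimator $\hat{\mathbf B}$ is any minimizer of

$$\operatorname{tr}\{(\mathbf Y-\mathbf{XB})\hat{\mathbf C}(\mathbf Y-\mathbf{XB})^T\}+\lambda\,|\operatorname{supp}\mathbf B| \tag{1}$$

over matrices with at most $r$ nonzero rows. The choice $r=p$ imposes no constraint. We write $\hat{\mathcal A}$ for the support of $\hat{\mathbf B}$. The *oracle estimator* minimizes the first term of (1) over matrices supported in $\mathcal A$.

Dropping the constraint and using the penalty $\lambda\sum w_{jk}|\beta_{jk}|$ gives the plug-in weighted LASSO (PWL) of [14].

### 2.2. Estimation of the Inverse Covariance Matrix

We use $\hat{\mathbf C}=\hat{\boldsymbol\Sigma}^{-1}$ with one of two estimators. When $n$ is larger than the rank of $\mathbf X$, let $\mathbf P$ project onto the column space of $\mathbf X$ and set

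$$\hat{\boldsymbol\Sigma}=\mathbf Y^T(\mathbf I-\mathbf P)\mathbf Y/(n-\operatorname{rank}\mathbf X). \tag{2}$$

For large $p$ we use an independent held-out sample $(\mathbf X',\mathbf Y')$ of size $n'$. For each set $T$ of $r$ predictors, let $\mathbf P_T$ project onto the corresponding columns of $\mathbf X'$, and put $\mathbf M_T=\mathbf Y'^T(\mathbf I-\mathbf P_T)\mathbf Y'/n'$. Define

$$\hat{\boldsymbol\Sigma}=\mathbf M_{\hat T},\qquad \hat T\in\operatorname*{argmin}_{T}\ \max_{T'}\ \lambda_{\max}(\mathbf M_{T'}^{-1}\mathbf M_T). \tag{3}$$

### 2.3. Oracle Standard Errors

Let $G$ be a positive semidefinite matrix indexed by a finite set $I$. For $U\subseteq I$ and $i\in I$, define $\mathrm{se}_i(U)\in(0,\infty]$ by

$$\mathrm{se}_i(U)^{-2}=\min\{\Delta^TG\Delta:\ \Delta_i=1,\ \operatorname{supp}\Delta\subseteq U\cup\{i\}\}. \tag{4}$$

This quantity increases with $U$ and does not depend on whether $i\in U$. If $i\in U$ and $G_{UU}$ is invertible, then $\mathrm{se}_i(U)^2$ is the $i$-th diagonal entry of $(G_{UU})^{-1}$. For $G=\mathbf C\otimes\mathbf X^T\mathbf X$, the quantity $\mathrm{se}_i(U)$ is therefore the usual GLS standard error in the model $U$.

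We write $I_u$ for a random subset of $I$ that contains each element independently with probability $u$.

## 3. Asymptotic Properties

We give finite sample statements and then read off their limits. Fix any number $N\ge\max(pm,2)$, and set $K_0=5000$ and $K=K_0^2$. These constants have not been optimized. We use three conditions.

- **(A1)** $\mathbf B^*$ has at most $r$ nonzero rows, all in a set $R$. A positive semidefinite matrix $A$, indexed by $R$, satisfies $\|\mathbf Xv\|^2\ge v_R^TAv_R$ for all $v$ with at most $2r$ nonzero entries. We put $I=R\times\{1,\dots,m\}$ and $G=\mathbf C\otimes A$.
- **(A2)** There are $t\in(0,1)$, finite positive numbers $\tau_i$ and an integer $q_0\ge0$ such that, with probability at least $1/2$, all but at most $q_0$ indices $i\in I_t$ satisfy $\mathrm{se}_i(I_t)\le\tau_i$.
- **(A3)** $\hat{\mathbf C}$ is independent of $\mathbf X^T\mathbf e$, and $\mathbf C/2\preceq\hat{\mathbf C}\preceq2\mathbf C$ with probability at least $1-\delta$.

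Condition (A1) always holds with $r=p$, $R=\{1,\dots,p\}$ and $A=\mathbf X^T\mathbf X$. We call this the *basic case*. When $A$ is invertible, (A2) can be met for every $\mathbf C$ and $t$ with $q_0=0$, so it only defines the scales $\tau_i$. The estimator uses none of $R$, $A$ and $\tau$.

A second choice suits $p\gg n$. If every $2r$ columns of $\mathbf X$ have a Gram matrix with smallest eigenvalue at least $\phi n$, we may take $A=\phi n\mathbf I$. Then, for $(j,k)\in U$,

$$\mathrm{se}_{(j,k)}(U)^2=\operatorname{Var}\big(\varepsilon_k\mid\varepsilon_l:(j,l)\notin U\big)/(\phi n). \tag{5}$$

Here $\tau$ measures how well each error can be predicted from the others when a random fraction $t$ of them is missing.

### 3.1. A margin inequality for arbitrary Gram matrices

**Theorem 1** (Margin on random supports). *Let $G$ be any positive semidefinite matrix satisfying (A2), with $|I|\le N$, and let $0<\pi<1$. With probability at least $1-K_0\sqrt\pi/t$, the set $S=I_\pi$ has the following property. For every $\mathcal A\subseteq S$ and every $\Delta\in\mathbb R^I$,*

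$$\big|\{i\in\mathcal A:|\Delta_i|\ge\tau_i\}\big|\,\log\frac1\pi\ \le\ 2\,|\operatorname{supp}\Delta\setminus\mathcal A|\,\log\frac{K_0}t+K_0\big(\Delta^TG\Delta\,\log N+q_0\big). \tag{6}$$

The hypothesis concerns one randomly drawn model, while the conclusion covers all competing models at once. To interpret it, let $q_0=0$ and $t\ge K\sqrt\pi$, and suppose that $|\beta_i^*|\ge\mu\tau_i$ on $\mathcal A$. Apply (6) to the difference between the true coefficient vector and a competing one, divided by $\mu$. Every model $T$ with $|T|\le|\mathcal A|$ is then at squared $G$-distance at least

$$|\mathcal A\setminus T|\,\frac{\mu^2\log(t^2/\pi)}{2K_0\log N}$$

from the truth. This is a lower bound on the margin that is assumed in [9, 19].

Theorem 1 also has a noiseless consequence. Suppose that the columns of a real matrix indexed by $I_t$ are linearly independent with probability at least $1/2$. Apply (6) to large multiples of null vectors. With probability at least $1-K_0\sqrt\pi/t$, *every* vector supported in $I_\pi$ is then the unique sparsest representation of its image. This is a random support counterpart of the spark condition of Donoho and Elad [6].

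### 3.2. Oracle properties of the PL0 solution

We first verify that (A3) can be met for every covariance matrix.

**Lemma 1** (Relative accuracy of $\hat{\mathbf C}$). *There is an absolute constant $K_1$ with the following property. Let $0<\eta\le1/2$ and $x\ge1$. Suppose that either*

1. *(2) is used and $n-\operatorname{rank}\mathbf X\ge K_1(m+x)/\eta^2$, or*
2. *(3) is used, $\mathbf B^*$ has at most $r$ nonzero rows, and $n'\ge K_1\{m+r\log(ep/r)+x\}/\eta^2$.*

*Then $\hat{\mathbf C}$ is independent of $\mathbf X^T\mathbf e$, and $(1-\eta)\mathbf C\preceq\hat{\mathbf C}\preceq(1+\eta)\mathbf C$ with probability at least $1-3e^{-x}$.*

For $0<\pi<t^2$, define $\gamma$, choose $\lambda$ and define $\mu>0$ by

$$\gamma=\frac{\log(t^2/\pi)}{\log(1/\pi)},\qquad \lambda\ge\frac{K\log N}{\gamma},\qquad \mu^2=\frac{K\lambda\log N}{\log(t^2/\pi)}. \tag{7}$$

**Theorem 2** (Selection by the PL0 solution). *Assume (A1)–(A3) and (7). There is a family $\mathcal S$ of subsets of $I$, not depending on $\mathbf B^*$, with $P(I_\pi\in\mathcal S)\ge1-K\sqrt\pi/t$ and the following property. Let $\mathcal A$ be contained in a member of $\mathcal S$, and let $q_1$ be the number of $i\in\mathcal A$ with $|\beta_i^*|<\mu\tau_i$. Then, with probability at least $1-\delta-1/N$,*

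$$|\hat{\mathcal A}\,\triangle\,\mathcal A|\le K(q_0+q_1)/\gamma. \tag{8}$$

*If $q_0=q_1=0$, then $D$ is invertible and, on the same event, $\hat{\mathbf B}$ equals the oracle estimator.*

Thus the number of selection errors is controlled by the number of coefficients that are troublesome for the oracle. Only the positions of the coefficients are random. Their signs and magnitudes may be chosen afterwards, in any way.

Supports of prescribed sizes are covered too. Suppose that each response independently draws a uniform subset of $R$ of a given size at most $\pi|R|/2$. By the Chernoff bound, the resulting support can be placed inside $I_\pi$ except with probability at most $m\exp(-\pi|R|/8)$.

**Corollary 1** (Oracle properties of the PL0 solution). *Consider a sequence of problems satisfying (A1), (A2) with $q_0=0$, and (7), in which $N\to\infty$ and $\pi=o(t^2)$. Let $\hat{\mathbf C}$ be independent of $\mathbf X^T\mathbf e$, with $\|\mathbf C^{-1/2}\hat{\mathbf C}\mathbf C^{-1/2}-\mathbf I\|_{\rm op}\to_p0$. Then $P(I_\pi\in\mathcal S)\to1$. Moreover, for any coefficient matrices with supports contained in members of $\mathcal S$ and $|\beta_i^*|\ge\mu\tau_i$ on $\mathcal A$:*

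1. *(Selection consistency) $P(\hat{\mathcal A}=\mathcal A)\to1$;*
2. *(Asymptotic normality) $u^T(\hat\beta_{\mathcal A}-\beta^*_{\mathcal A})/\sqrt{u^TD^{-1}u}\to_d\mathbf N(0,1)$ for every sequence of nonzero vectors $u$.*

Take the smallest $\lambda$ in (7). In the setting of Corollary 1, $\mu=O(\log^{3/2}N)$ whenever $t\ge1/N$. If $\pi\le\min(t^{2+c},N^{-c})$ for a fixed $c>0$, then $\lambda=O(\log N)$ and

$$\mu=O(\sqrt{\log N}).$$

With $N=pm$, this is the order already needed for an orthogonal design with independent errors [2].

### 3.3. Necessity of the conditions

**Theorem 3** (Limits for all procedures). *Consider the basic case, and allow procedures to know $\boldsymbol\Sigma$.*

1. *Suppose that $\mathrm{se}_i(S)\ge\tau_i$ for some $i\in S$. There are two coefficient matrices supported in $S$, with each nonzero entry $\beta_l$ at least $\tau_l$ in absolute value, such that every procedure selects a wrong support with probability at least $0.3$ under one of them.*
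2. *Let $0<\pi,t\le1/2$, $m=2$, $p=\lfloor1/(2t^2)\rfloor$, $\mathbf X^T\mathbf X=\mathbf I$ and $\boldsymbol\Sigma=\mathbf I+\sigma^2\mathbf1\mathbf1^T$. Then (A2) holds with $\tau_i=\sqrt2$ and $q_0=0$ for all $\sigma$. Let $\mathcal A=I_\pi$, with nonzero entries $\beta$ in the first column and $-\beta$ in the second. For every fixed $\beta>0$,*
$$\limsup_{\sigma\to\infty}\ \sup_{\hat{\mathcal A}}\ P(\hat{\mathcal A}=\mathcal A)\le\exp\{-\pi/(8t^2)\},$$
*where the supremum is over all procedures.*

By part 1, if (A2) with $q_0=0$ fails at $t=\pi$, then reliable selection at signal level $\tau$ is impossible within more than half of the sets $I_\pi$. By part 2, the requirement $\pi=o(t^2)$ in Corollary 1 cannot be weakened, even with another estimator and a larger multiple of the standard errors.

## 4. Computational Algorithm

Problems (1) and (3) are combinatorial, and we do not claim an efficient algorithm for them. Condition (A2), however, can be checked in polynomial time once $A$ is given.

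**Algorithm 1: Checking Condition (A2)**

**Step 1** (Initial scales). Choose $t$ and positive reference scales $\tau_i^0$.

**Step 2** (Random fits). Draw $M$ independent copies $W$ of $I_t$. For each copy, compute the standard errors $\widehat{\mathrm{se}}_i(W)$ from $\hat{\mathbf C}\otimes A$ and record $\max_{i\in W}\widehat{\mathrm{se}}_i(W)/\tau_i^0$.

**Step 3** (Output). If the $M$ values have a finite positive upper bound $L$, return $\tau_i=\sqrt2\,L\tau_i^0$.

The largest of $M$ independent copies falls below their smallest median with probability at most $2^{-M}$. Also, $\hat{\mathbf C}\preceq2\mathbf C$ implies $\mathrm{se}_i\le\sqrt2\,\widehat{\mathrm{se}}_i$. On the event in (A3), the probability of returning scales that violate (A2) with $q_0=0$ is therefore at most $2^{-M}$.

## 5. Examples

### 5.1. Errors with strong common components

Take $A=\phi n\mathbf I$. First let $\boldsymbol\Sigma$ be block diagonal, with blocks $\mathbf I+\sigma^2\mathbf1\mathbf1^T$ of size $m_0$, and let $t=(2|R|m)^{-1/m_0}$. With probability at least $1/2$, no row of $I_t$ contains a whole block. By (5), condition (A2) then holds with $q_0=0$ and $\tau_i=\sqrt{2/(\phi n)}$.

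The signal strength required by Theorem 2 is thus free of $\sigma$. In contrast, the separate standard errors grow like $\sigma$, and the smallest sparse eigenvalue of order $m_0$ of $\mathbf C\otimes\mathbf X^T\mathbf X$ tends to zero.

The next result covers every factor model, with no condition on the size or the spread of the loadings.

**Corollary 2** (Arbitrary factor loadings). *Let $\boldsymbol\Sigma=\boldsymbol\Psi+\mathbf L\mathbf L^T$, where $\boldsymbol\Psi=(\psi_{kl})$ is positive definite and $\mathbf L$ is any $m\times d$ matrix. Assume (A1) with $A=\phi n\mathbf I$, and (A3). Let $\pi\le1/16$ and $\lambda=2K\log N$. Outside a family of sets $S=I_\pi$ of probability at most $2K\sqrt\pi$, the following holds. If $\mathcal A\subseteq S$ and*

$$|\beta_{jk}^*|\ge4K\log N\sqrt{\frac{\psi_{kk}}{\phi n\log(1/\pi)}}\quad\text{on }\mathcal A,$$

*then $|\hat{\mathcal A}\triangle\mathcal A|\le12K|R|d$ with probability at least $1-\delta-1/N$.*

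The expected size of $I_\pi$ is $\pi|R|m$, so the number of errors is negligible in comparison when $d=o(\pi m)$.

### 5.2. Comparison with weighted $L_1$ penalties

Lee and Liu [14] close by asking how different penalties compare. The next theorem separates $L_0$ from weighted $L_1$ penalties, even for an orthonormal design and known $\mathbf C$.

**Theorem 4** (Failure of the PWL solution). *Consider the basic case with $p\ge4$, $m=2\lceil\log_2p\rceil$ and $\mathbf X^T\mathbf X=\mathbf I$. There are covariance matrices $\boldsymbol\Sigma_\sigma$, $\sigma\ge1$, and a number $\tau$ such that (A2) holds for all $\sigma$ with $t=1/16$, $q_0=0$ and $\tau_i=\tau$, and the following is true.*

*Let $\pi\le1/16$, and let $\mathbf B^*$ equal a fixed $\beta>0$ on $I_\pi$ and zero elsewhere. Let the PWL estimator use the true $\mathbf C$. Let its weights be either nonnegative and nonrandom, possibly depending on $\sigma$, or a negative power of the absolute least squares estimates. Then*

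$$\limsup_{\sigma\to\infty}P\big(\text{PWL has the signs of }\mathbf B^*\text{ for some }\lambda\ge0\big)\le p^{-1}+e^{-p\pi^2}.$$

For $\pi=p^{-1/4}$ this bound tends to zero, however large $\beta$ is. In the same problems, PL0 recovers the support with probability tending to one, uniformly in $\sigma$, once $\beta$ exceeds a constant multiple of $\tau\sqrt{\log p}$.

## 6. Discussion

On random supports, coefficients that GLS can see clearly in a model of density well above $\sqrt\pi$ can be selected and then estimated with oracle accuracy. The conditioning of the error covariance plays no role, so the result applies where joint estimation gains most.

The result has several limits.

- The estimator is not known to be computable in polynomial time.
- In the basic case with $p>n$, finite standard errors require $tp$ to be at most of order $n$. Corollary 1 then covers $\pi p=o(n^2/p)$ predictors per response. For larger $p$ we rely on row sparsity and a sparse eigenvalue bound for $\mathbf X$.
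- Lemma 1 needs a sample size of at least the order of $m$. We neither use nor select zeros of $\mathbf C$.
- The square root is optimal over all problems, but a particular problem may need a smaller enlargement.

## References

1. Alweiss R, Lovett S, Wu K, Zhang J. Improved bounds for the sunflower lemma. Annals of Mathematics. 2021; 194:795–815.
2. Butucea C, Ndaoud M, Stepanova NA, Tsybakov AB. Variable selection with Hamming loss. The Annals of Statistics. 2018; 46:1837–1875.
3. Candès EJ, Plan Y. Near-ideal model selection by $\ell_1$ minimization. The Annals of Statistics. 2009; 37:2145–2177.
4. Chandrasekaran G, Meka R, Stavropoulos K. Sparse linear regression is easy on random supports. 2025; arXiv:2511.06211.
5. Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I. 2001; 317–366.
6. Donoho DL, Elad M. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. Proceedings of the National Academy of Sciences. 2003; 100:2197–2202.
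7. Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. Journal of the American Statistical Association. 2001; 96:1348–1360.
8. Gao M, Aragam B. Optimality and computational barriers in variable selection under dependence. 2025; arXiv:2510.03990.
9. Guo Y, Zhu Z, Fan J. Best subset selection is robust against design dependence. 2020; arXiv:2007.01478.
10. Hązła J, Samorodnitsky A, Sberlo O. On codes decoding a constant fraction of errors on the BSC. Proceedings of the 53rd ACM Symposium on Theory of Computing. 2021.
11. Jin J, Zhang CH, Zhang Q. Optimality of graphlet screening in high dimensional variable selection. Journal of Machine Learning Research. 2014; 15:2723–2772.
12. Kotekal S, Gao C. Sparsity meets correlation in Gaussian sequence model. 2023; arXiv:2312.09356.
13. Ledoux M, Talagrand M. Probability in Banach Spaces. Springer; 1991.
14. Lee W, Liu Y. Simultaneous multiple response regression and inverse covariance matrix estimation via penalized Gaussian maximum likelihood. Journal of Multivariate Analysis. 2012; 111:241–255.
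15. Molstad AJ. New insights for the multivariate square-root lasso. 2019; arXiv:1909.05041.
16. Park J, Pham HT. A proof of the Kahn–Kalai conjecture. Journal of the American Mathematical Society. 2024; 37:235–243.
17. Rothman AJ, Levina E, Zhu J. Sparse multivariate regression with covariance estimation. Journal of Computational and Graphical Statistics. 2010; 19:947–962.
18. Samorodnitsky A. An upper bound on $\ell_q$ norms of noisy functions. IEEE Transactions on Information Theory. 2020; 66:742–748.
19. Shen X, Pan W, Zhu Y. Likelihood-based selection and sharp parameter estimation. Journal of the American Statistical Association. 2012; 107:223–232.
20. Tropp JA. On the conditioning of random subdictionaries. Applied and Computational Harmonic Analysis. 2008; 25:1–24.
21. Zellner A. An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. Journal of the American Statistical Association. 1962; 57:348–368.
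22. Zhang CH, Zhang T. A general theory of concave regularization for high-dimensional sparse estimation problems. Statistical Science. 2012; 27:576–593.

## Appendix A. Proof of Theorem 1

Write $G$ as the Gram matrix of vectors $a_i$. Then $1/\mathrm{se}_i(U)$ is the distance from $a_i$ to the span of $\{a_l:l\in U\setminus\{i\}\}$. Replacing $a_i$ by $\tau_ia_i$ and $\Delta_i$ by $\Delta_i/\tau_i$, we may assume that all $\tau_i=1$. We may also assume $K_0\sqrt\pi<t$, since otherwise there is nothing to prove. In particular, $\pi\le t/4$ and $4\sqrt\pi/t\le1/2$. It suffices to treat $\mathcal A=S$, because shrinking $\mathcal A$ cannot increase the left side of (6) or decrease the right side.

Suppose that $i\in U$ and $\mathrm{se}_i(U)<\infty$. Take the residual of $a_i$ on the other vectors of $U$ and divide it by its squared length. This gives a *dual vector* $z_i$ with

$$\|z_i\|=\mathrm{se}_i(U),\qquad \langle z_i,a_l\rangle=1\{l=i\}\quad\text{for }l\in U .$$

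### Appendix A.1. Three lemmas

The first lemma limits how many standard errors a few arbitrary columns can spoil.

**Lemma A.1.** *Let $F\subseteq V\subseteq I$, with $\mathrm{se}_i(V\setminus F)\le1$ for all $i\in V\setminus F$. For every $U\subseteq V$, at most $3|F|$ indices $i\in V\setminus U$ have $\mathrm{se}_i(U)>2$.*

*Proof.* Let $H$ be the set of such indices outside $F$. It is enough to show that $|H|\le2|F|$. For $l\in H$, let $z_l$ be the dual vector in $V\setminus F$, so that $\|z_l\|\le1$. For $i\in H$ write $a_i=\rho_i+u_i+f_i$, where $\|\rho_i\|<1/2$, the vector $u_i$ lies in the span of the vectors of $U\setminus F$, and $f_i$ lies in the span of the vectors of $F$. Since $\langle z_l,u_i\rangle=0$,

$$1\{l=i\}=\langle z_l,\rho_i\rangle+\langle z_l,f_i\rangle\qquad(l,i\in H).$$

The matrix $(\langle z_l,f_i\rangle)$ has rank at most $|F|$. Hence $M=(\langle z_l,\rho_i\rangle)$ acts as the identity on a subspace of dimension at least $|H|-|F|$. Its nuclear norm therefore satisfies

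$$|H|-|F|\le\|M\|_*\le\Big(\sum_{l\in H}\|z_l\|^2\Big)^{1/2}\Big(\sum_{i\in H}\|\rho_i\|^2\Big)^{1/2}\le|H|/2.\qquad\square$$

Put $J(U)=\{i\in U:\mathrm{se}_i(U)>2\}$. The second lemma applies the dual Sudakov inequality of Pajor and Tomczak-Jaegermann. We include its standard proof, following [13, Section 3.3].

**Lemma A.2.** *For each $U\subseteq I$ and $\nu>0$ there is a family $\mathcal Z(U,\nu)$ of at most $2e^\nu$ subsets of $U$ with the following property. If $\operatorname{supp}\Delta\subseteq U$ and $1152\,\Delta^TG\Delta\log N\le\nu$, then some $Z\in\mathcal Z(U,\nu)$ satisfies*

$$\{i:|\Delta_i|\ge1\}\subseteq Z\subseteq\operatorname{supp}\Delta\cup J(U).$$

*Proof.* For $i\in U\setminus J(U)$, let $z_i$ be the dual vector in $U$, so that $\|z_i\|\le2$. Define the seminorm $[x]=\max_i|\langle z_i,x\rangle|$, with an empty maximum equal to zero. Let $g\sim\mathbf N(0,s^2\mathbf I)$ with $s=1/(48\sqrt{\log N})$. Then $E[g]\le2s\sqrt{2\log(2N)}\le1/12$. The symmetric set $Q=\{x:[x]\le1/6\}$ thus has $P(g\in Q)\ge1/2$.

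Let $\mathcal E$ be the ball $\{x:\|x\|^2\le2s^2\nu\}$. For $x\in\mathcal E$, symmetry gives

$$P(g\in x+Q)=e^{-\|x\|^2/(2s^2)}E\big\{\cosh(\langle x,g\rangle/s^2)1_Q(g)\big\}\ge e^{-\nu}/2 .$$

Points more than $1/3$ apart in the seminorm have disjoint translates of $Q$. A maximal set of such points in $\mathcal E$ therefore has at most $2e^\nu$ members, and every point of $\mathcal E$ is within $1/3$ of a member. To each member $x_0$ assign

$$Z=J(U)\cup\{i\in U\setminus J(U):|\langle z_i,x_0\rangle|>1/2\}.$$

For $\Delta$ as in the statement, $x=\sum_l\Delta_la_l$ lies in $\mathcal E$, and $\langle z_i,x\rangle=\Delta_i$ for $i\in U\setminus J(U)$. A member $x_0$ with $[x-x_0]\le1/3$ gives the required $Z$. $\square$

Now attach an independent uniform variable on $[0,1]$ to each index. Let $S\subseteq U\subseteq W$ be the sets where these variables are at most $\pi$, $t/2$ and $t$. Call $W$ *good* if at most $q_0$ of its elements have $\mathrm{se}_i(W)>1$. Put $f(S)=P(W\text{ is good}\mid S)$.

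**Lemma A.3.** *$P(f(S)<1/4)\le4\pi/t$.*

*Proof.* Let $\chi_i$ and $\psi_i$ be the standardized indicators of $i\in W$ and $i\in S$. Then $E(\chi_i\mid S)=\varrho\psi_i$, where $\varrho^2=\pi(1-t)/\{t(1-\pi)\}\le\pi/t$. Expand the indicator that $W$ is good in the orthonormal basis $\prod_{i\in T}\chi_i$, $T\subseteq I$. Conditioning on $S$ maps this basis element to $\varrho^{|T|}\prod_{i\in T}\psi_i$. Hence $\operatorname{Var}f(S)\le\varrho^2/4$. Since $Ef(S)\ge1/2$ by (A2), Chebyshev's inequality gives the claim. $\square$

### Appendix A.2. Probability of a competing vector

Fix integers $h\ge1$, $b\ge0$ and $\nu\ge1$, and put $d=b+q_0$. Let $\mathcal B=\mathcal B(h,b,\nu)$ be the family of sets $S$ with $f(S)\ge1/4$ for which some $\Delta$ satisfies

$$|\{i\in S:|\Delta_i|\ge1\}|\ge h,\qquad|\operatorname{supp}\Delta\setminus S|\le b,\qquad1152\,\Delta^TG\Delta\log N\le\nu .$$

For each $S\in\mathcal B$ fix one such $\Delta$, and let $O=O(S)=\operatorname{supp}\Delta\setminus S$. We claim that

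$$P(S\in\mathcal B)\le16\,e^\nu\,256^{q_0}(1024/t)^b(4\pi/t)^h. \tag{A.1}$$

The device of adding a witness to a random set and then changing measure comes from the arguments in [1, 16].

*Step 1: add the competing variables.* Condition on $S\in\mathcal B$ and on a good $W$. Put $V=W\cup O$ and $U^+=U\cup O$. Let $F$ consist of $O$ and the indices $i\in W$ with $\mathrm{se}_i(W)>1$. Then $|F|\le d$. Since $V\setminus F\subseteq W$, Lemma A.1 applies. For every outcome of $U$, at most $3d$ indices $i\in W\setminus U^+$ have $\mathrm{se}_i(U^+)>2$.

The indices $i\in W\setminus(S\cup O)$ belong to $U$ independently, each with probability $(t/2-\pi)/(t-\pi)\le1/2$. The value $\mathrm{se}_i(U^+)$ does not depend on whether $i\in U$. So for each such $i$,

$$P\big(i\in U,\ \mathrm{se}_i(U^+)>2\mid S,W\big)\le P\big(i\notin U,\ \mathrm{se}_i(U^+)>2\mid S,W\big).$$

Summing shows that $|J(U^+)\setminus(S\cup O)|$ has conditional mean at most $3d$. It is at most $6d$ with conditional probability at least $1/2$, also when $d=0$. Since $|O|\le d$ and $f(S)\ge1/4$,

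$$P\big(|J(U\cup O)\setminus S|\le7d\mid S\big)\ge1/8\qquad\text{for }S\in\mathcal B. \tag{A.2}$$

*Step 2: change measure.* Given $S$, the law of $U\cup O$ is the law of $U$ conditioned on $O\subseteq U$. That event has probability $\{(t/2-\pi)/(1-\pi)\}^{|O|}\ge(t/4)^b$. By (A.2),

$$\tfrac18(t/4)^b\,P(S\in\mathcal B)\le P\big(S\in\mathcal B,\ O(S)\subseteq U,\ |J(U)\setminus S|\le7d\big). \tag{A.3}$$

*Step 3: condition on the larger set.* On the event on the right of (A.3), the chosen $\Delta$ is supported in $U$. By Lemma A.2, some $Z\in\mathcal Z(U,\nu)$ satisfies

$$|Z\cap S|\ge h,\qquad|Z\setminus S|\le b+7d\le8d. \tag{A.4}$$

Given $U$, the family $\mathcal Z(U,\nu)$ is fixed, and $S$ contains each element of $U$ independently with probability $2\pi/t$. For a fixed $Z$, let $Z'$ be its first $\min(|Z|,h+8d)$ elements in a fixed order. Then (A.4) implies $|Z'\cap S|\ge h$, which has probability at most $2^{h+8d}(2\pi/t)^h$. The right side of (A.3) is therefore at most $2e^\nu\,256^d(4\pi/t)^h$. This proves (A.1).

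### Appendix A.3. Completion of the proof

Suppose that $f(S)\ge1/4$ and that $\Delta$ violates (6) with $\mathcal A=S$. Let $h$ and $b$ be the cardinalities on the left and right of (6), and let $\nu=1+\lfloor1152\,\Delta^TG\Delta\log N\rfloor$. Then $h\ge1$ and $S\in\mathcal B(h,b,\nu)$. Since $K_0=5000$, the violation gives

$$\pi^{h/2}\le(t/K_0)^b\,e^{-2(\nu-1)}\,256^{-q_0}.$$

For every triple $(h,b,\nu)$ satisfying this inequality, (A.1) is at most

$$16e\cdot2^{-b}e^{-(\nu-1)}(4\sqrt\pi/t)^h .$$

The sum of these bounds over all triples is at most $16e\cdot2\cdot2\cdot8\sqrt\pi/t\le1400\sqrt\pi/t$. Adding the probability $4\pi/t$ from Lemma A.3 gives a total below $K_0\sqrt\pi/t$. $\square$

## Appendix B. Proof of Lemma 1

We use [5, Theorem II.13]. For a $u\times v$ matrix of independent standard normal variables, the largest singular value exceeds $\sqrt u+\sqrt v+z$ with probability at most $e^{-z^2/2}$. If $u\ge v$, the smallest falls below $\sqrt u-\sqrt v-z$ with at most the same probability. Put $\zeta=\eta/8$ and take $K_1$ sufficiently large.

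For (2), $\hat{\boldsymbol\Sigma}$ is a function of $(\mathbf I-\mathbf P)\mathbf e$, which is independent of $\mathbf X^T\mathbf e$. The matrix $\mathbf C^{1/2}\hat{\boldsymbol\Sigma}\mathbf C^{1/2}$ is a normalized standard Wishart matrix with $n-\operatorname{rank}\mathbf X$ degrees of freedom. Its eigenvalues lie in $[1-\zeta,1+\zeta]$ with probability at least $1-2e^{-x}$.

For (3), independence holds by construction. Let $T_0$ be a set of $r$ predictors containing the nonzero rows of $\mathbf B^*$. Let $\mathbf e'$ be the held-out errors and put $\mathbf Z=\mathbf e'\mathbf C^{1/2}$. There are at most $(ep/r)^r$ sets $T$, and $\mathbf P_{T\cup T_0}$ has rank at most $2r$. With probability at least $1-3e^{-x}$,

$$\|\mathbf Z^T\mathbf Z/n'-\mathbf I\|_{\rm op}\le\zeta/2,\qquad\max_T\|\mathbf P_{T\cup T_0}\mathbf Z\|_{\rm op}^2\le\zeta n'/2 .$$

On this event $\mathbf M_{T_0}\preceq(1+\zeta)\boldsymbol\Sigma$, and every $T$ satisfies

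$$\mathbf M_T\succeq\mathbf e'^T(\mathbf I-\mathbf P_{T\cup T_0})\mathbf e'/n'\succeq(1-\zeta)\boldsymbol\Sigma .$$

The criterion in (3) is thus at most $(1+\zeta)/(1-\zeta)$ at $T_0$, and hence at $\hat T$. Taking $T'=T_0$ gives

$$(1-\zeta)\boldsymbol\Sigma\preceq\hat{\boldsymbol\Sigma}\preceq\frac{(1+\zeta)^2}{1-\zeta}\boldsymbol\Sigma .$$

In both cases the claim follows by inversion. $\square$

## Appendix C. Proofs of Theorem 2 and Corollary 1

### Appendix C.1. Selection

If $K\sqrt\pi\ge t$, take $\mathcal S$ empty. Otherwise let $\mathcal S$ be the family of sets having the property in Theorem 1. Put $\ell=\log(1/\pi)$. Then $\gamma\ell=\log(t^2/\pi)\ge4\log K_0$, so

$$2\log(K_0/t)\le(1-\gamma/2)\ell. \tag{C.1}$$

Condition on a value of $\hat{\mathbf C}$ with $\mathbf C/2\preceq\hat{\mathbf C}\preceq2\mathbf C$. Up to an additive constant, the first term of (1) equals $\|\theta+g-\operatorname{vec}(\mathbf{XB}\hat{\mathbf C}^{1/2})\|^2$, where

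$$\theta=\operatorname{vec}(\mathbf X\mathbf B^*\hat{\mathbf C}^{1/2}),\qquad g=\operatorname{vec}(\mathbf P\mathbf e\hat{\mathbf C}^{1/2}).$$

By (A3), $g$ is centered Gaussian with covariance at most $2\mathbf I$. For a set $T$ of entries, let $\Pi_T$ project onto the space of fitted vectors with coefficients supported in $T$. Put $\rho_T=\theta-\Pi_T\theta$.

For $k\ge1$, at most $N^k$ sets $T$ have $|T\triangle\mathcal A|=k$. For each of them, $\Pi_{T\cup\mathcal A}-\Pi_{\mathcal A}$ is a projection of rank at most $k$. The Gaussian tail bound and $E\exp(\chi_k^2/4)=2^{k/2}$ show that

$$\langle g,\rho_T\rangle^2\le16k\log N\,\|\rho_T\|^2,\qquad\|(\Pi_{T\cup\mathcal A}-\Pi_{\mathcal A})g\|^2\le40k\log N \tag{C.2}$$

except with probability at most $3N^{-4k}$. Hence (C.2) holds for all $T\ne\mathcal A$ with probability at least $1-3/(N^3-1)\ge1-1/N$. We work on this event.

Let $T=\hat{\mathcal A}$, $a=|\mathcal A\setminus T|$ and $b=|T\setminus\mathcal A|$. The oracle estimator is feasible in (1), so

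$$\lambda(a-b)\ge\|(\mathbf I-\Pi_T)(\theta+g)\|^2-\|(\mathbf I-\Pi_{\mathcal A})g\|^2\ge\|\rho_T\|^2+2\langle g,\rho_T\rangle-\|(\Pi_{T\cup\mathcal A}-\Pi_{\mathcal A})g\|^2 .$$

By (C.2), the right side is at least $\|\rho_T\|^2/2-72(a+b)\log N$. Since $72\log N\le\gamma\lambda/8$,

$$\|\rho_T\|^2/2+\lambda(1-\gamma/8)b\le\lambda(1+\gamma/8)a .$$

As $0<\gamma<1$, it follows that

$$\|\rho_T\|^2\le3\lambda a,\qquad b\le2a,\qquad(1-\gamma/2)b\le(1-\gamma/4)a. \tag{C.3}$$

Let $\mathbf B_T$ be supported in $T$ with fitted vector $\Pi_T\theta$. The matrix $\mathbf B^*-\mathbf B_T$ has at most $2r$ nonzero rows. Let $\Delta$ be the vector of its entries indexed by $I$. Applying (A1) to each column of $(\mathbf B^*-\mathbf B_T)\mathbf C^{1/2}$ gives

$$\Delta^TG\Delta\le\|\mathbf X(\mathbf B^*-\mathbf B_T)\mathbf C^{1/2}\|_F^2\le2\|\rho_T\|^2\le6\lambda a .$$

Also $|\operatorname{supp}\Delta\setminus\mathcal A|\le b$, and $\Delta_i=\beta_i^*$ on $\mathcal A\setminus T$. At least $a-q_1$ indices of $\mathcal A$ therefore have $|\Delta_i|\ge\mu\tau_i$. Apply (6) to $\Delta/\mu$, and use (C.1), (C.3) and (7):

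$$a-q_1\le\Big(1-\frac\gamma4\Big)a+\frac{6K_0\lambda\log N}{\ell\mu^2}\,a+\frac{K_0q_0}\ell\le\Big(1-\frac\gamma8\Big)a+K_0q_0 .$$

Thus $a+b\le3a\le24K_0(q_0+q_1)/\gamma$, which proves (8).

Suppose that $q_0=0$. By (A1), a null vector of $D$ gives a vector $\Delta$ supported in $\mathcal A$ with $\Delta^TG\Delta=0$. Applying (6) to large multiples of $\Delta$ shows that $\Delta=0$. So $D$ is invertible and the oracle estimator is unique. If also $q_1=0$, then $\hat{\mathcal A}=\mathcal A$. The penalty of the oracle estimator is no larger than that of $\hat{\mathbf B}$, so optimality forces the two to coincide. $\square$

### Appendix C.2. Asymptotic normality

In Corollary 1, (A3) holds with $\delta\to0$. By Theorem 2, $\hat{\mathcal A}=\mathcal A$ and $\hat{\mathbf B}$ equals the oracle estimator with probability tending to one.

Let $\hat D=(\hat{\mathbf C}\otimes\mathbf X^T\mathbf X)_{\mathcal{AA}}$. Given $\hat{\mathbf C}$, the error of the oracle estimator is centered Gaussian with covariance

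$$\hat D^{-1}(\hat{\mathbf C}\boldsymbol\Sigma\hat{\mathbf C}\otimes\mathbf X^T\mathbf X)_{\mathcal{AA}}\hat D^{-1}.$$

If $(1-\eta)\mathbf C\preceq\hat{\mathbf C}\preceq(1+\eta)\mathbf C$, then $(1-\eta)\hat{\mathbf C}\preceq\hat{\mathbf C}\boldsymbol\Sigma\hat{\mathbf C}\preceq(1+\eta)\hat{\mathbf C}$. The covariance then lies between $\frac{1-\eta}{1+\eta}D^{-1}$ and $\frac{1+\eta}{1-\eta}D^{-1}$. Each standardized contrast is thus conditionally normal, with variance tending to one in probability. This proves the corollary. $\square$

## Appendix D. Proof of Theorem 3

*Part 1.* By (4), some $\Delta$ supported in $S$ has $\Delta_i=\tau_i$ and $\Delta^TG\Delta\le1$. Let $\mathbf B_0$ equal a sufficiently large constant on $S\setminus\{i\}$ and zero elsewhere, and put $\mathbf B_1=\mathbf B_0+\Delta$. Both satisfy the condition on nonzero entries, and their supports differ at $i$. The two Gaussian laws are at Mahalanobis distance at most one. The two error probabilities of any test therefore sum to at least $2\Phi(-1/2)>0.6$.

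*Part 2.* With probability at least $1-pt^2\ge1/2$, no row of $I_t$ contains both entries. In that case every squared standard error is $\operatorname{Var}(\varepsilon_1\mid\varepsilon_2)\le\operatorname{Var}(\varepsilon_1-\varepsilon_2)=2$. This gives (A2).

Call two supports equivalent if they have the same number of entries in each row. A support with $k$ rows of size one has $2^k$ equivalent supports, all equally likely. Switching such a row changes its coefficients by $\pm\beta(1,1)$, whose squared Mahalanobis length is $2\beta^2/(1+2\sigma^2)$. The total variation distance between the laws for equivalent supports thus tends to zero as $\sigma\to\infty$.

Within each class, the success probabilities of any procedure consequently sum to at most $1+o(1)$. The overall success probability is at most

$$E\,2^{-k}+o(1)=\{1-\pi(1-\pi)\}^p+o(1).$$

The claim follows from $\pi\le1/2$ and $p\ge1/(4t^2)$. $\square$

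## Appendix E. Proof of Corollary 2

Write $\varepsilon=\varepsilon^0+\mathbf Lf$, with independent $\varepsilon^0\sim\mathbf N(0,\boldsymbol\Psi)$ and $f\sim\mathbf N(0,\mathbf I_d)$. Consider the precision matrix of

$$\big(\varepsilon_1/\sqrt{\psi_{11}},\dots,\varepsilon_m/\sqrt{\psi_{mm}},\,f\big).$$

For this matrix, $\mathrm{se}_k(U)^2$ is the conditional variance of coordinate $k$ given the coordinates outside $U\cup\{k\}$. Let $V$ be all $m+d$ coordinates and $F$ the $d$ coordinates of $f$. Then $\mathrm{se}_k(V\setminus F)=1$ for $k\le m$.

Apply Lemma A.1 with $U=W\cup F$, where $W\subseteq\{1,\dots,m\}$. At most $3d$ indices $k\notin W$ satisfy

$$\operatorname{Var}\big(\varepsilon_k\mid\varepsilon_l:l\notin W\cup\{k\}\big)>4\psi_{kk}.$$

This inequality does not depend on whether $k\in W$. For a random $W$ of density $1/2$, the expected number of such indices inside $W$ is therefore also at most $3d$.

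Sum over the rows in $R$, and use (5) and Markov's inequality. This gives (A2) with $t=1/2$, $q_0=6|R|d$ and $\tau_{jk}=2\sqrt{\psi_{kk}/(\phi n)}$. For $\pi\le1/16$ we have $\gamma\ge1/2$ and $\mu\le2K\log N/\sqrt{\log(1/\pi)}$. Theorem 2 now applies with $q_1=0$. $\square$

## Appendix F. Proof of Theorem 4

### Appendix F.1. Construction

Group the responses into pairs $\{2l-1,2l\}$, $l=1,\dots,m/2$. Choose $v_l\in\mathbb R^m$ within $L_1$ distance $1/2$ of the indicator vector of the $l$-th pair, so that all maximal minors of $(v_1,\dots,v_{m/2})$ are nonzero. A generic choice does this. Let $P_0$ project onto the span of the $v_l$, put $Q=\mathbf I-P_0$, and set

$$\boldsymbol\Sigma_\sigma=Q+\sigma^2P_0,\qquad\mathbf C=Q+\sigma^{-2}P_0 .$$

Every nonzero vector in the span has more than $m/2$ nonzero entries. So there is $\tau<\infty$ with

$$\|\Delta\|\le\tau\|Q\Delta\|\quad\text{whenever }|\operatorname{supp}\Delta|\le m/2. \tag{F.1}$$

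Since $\mathbf C\succeq Q$, all standard errors are at most $\tau$ in any model with at most $m/2$ entries per row. At any density up to $1/16$, the probability that some row has $m/2$ or more entries is at most $p\,2^m16^{-m/2}\le1/p$. This proves (A2).

### Appendix F.2. Failure of sign recovery

The PWL criterion separates over rows. Fix a row, with true coefficient vector $\beta^*$ and estimate $\hat\beta$. Its least squares estimate is $z=\beta^*+Qg+\sigma P_0g$, where $g\sim\mathbf N(0,\mathbf I_m)$. Call the pair containing the largest weight the *heavy pair*, breaking ties in a fixed order.

Suppose that the support of the row has fewer than $m/2$ entries and contains the heavy pair, and that $\hat\beta$ has the correct signs. Put $u=\mathbf C(z-\hat\beta)$. The optimality conditions give $|u_k|\le\lambda w_k/2$ for all $k$, and $u_k=\lambda w_k/2$ on the heavy pair. If that pair has index $l$, then

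$$\tfrac12\|u\|_\infty\le v_l^Tu=\sigma^{-2}v_l^T(z-\hat\beta)\le2\sigma^{-2}\|z-\hat\beta\| .$$

Let $y=\|Q(z-\hat\beta)\|=\|Qu\|$. By (F.1), $\|\hat\beta-\beta^*\|\le\tau(\|g\|+y)$. Hence

$$y\le4\sqrt m\,\sigma^{-2}\{\sigma\|g\|+\tau(\|g\|+y)\}.$$

For $\sigma\ge\max(\tau,8\sqrt m)$ this gives $y\le16\sqrt m\,\|g\|/\sigma$.

On the other hand, $y$ is at least the distance from $Qg$ to $\{Q\Delta:|\operatorname{supp}\Delta|<m/2\}$. This set is a finite union of proper subspaces of the range of $Q$. The distance is therefore almost surely positive, and it does not depend on $\sigma$, $\lambda$ or the weights. With probability tending to one as $\sigma\to\infty$, the two bounds on $y$ are incompatible in every row. Sign recovery then requires that some row has at least $m/2$ entries, or that no row contains its heavy pair.

The first event has probability at most $1/p$. For nonrandom weights the second has probability $(1-\pi^2)^p\le e^{-p\pi^2}$.

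For least squares weights, the largest weight is at the index minimizing $|z_k|$. No two rows of $(v_1,\dots,v_{m/2})$ are proportional, because $m/2\ge2$ and all maximal minors are nonzero. So the numbers $|(P_0g)_k|$ are almost surely distinct. Since $z/\sigma\to P_0g$, with probability tending to one every heavy pair is the one determined by $P_0g$, which is independent of the support. The same bound therefore holds in the limit. $\square$
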